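# Minimax Rates for Linear Mixture Distributionally Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in one environment often has to act in another. Linear mixture distributionally robust Markov decision processes (DRMDPs), introduced by Liu and Xu (2025), model this by perturbing the weights of $d$ known transition kernels. We determine the minimax suboptimality of offline learning in this model for total variation (TV), Kullback–Leibler (KL) and $\chi^2$ uncertainty sets.

Let $H$ be the horizon, $K$ the number of trajectories and $C$ the coverage constant. For TV, under the coverage condition that the earlier proof uses, we improve the bound $\tilde O(dH^2C/\sqrt K)$ to $O(H^2\sqrt{Cd_K/K})$, where $d_K\le\min\{d,\sqrt{K\log(ed)}\}$. A lower bound matches this up to an absolute constant. Under the coverage condition as it was stated, the optimal rates are $K^{-1/3}$ for TV, $1/\log K$ for KL and $K^{-1/4}$ for $\chi^2$. For large $K$ we also determine their dependence on all other parameters. In particular, the earlier TV and $\chi^2$ theorems are false as stated. Finally, efficient learning under either condition is NP-hard, but convex programming suffices if the data cover the learner's own value estimates.

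## 1 Introduction

Off-dynamics reinforcement learning (RL) concerns policies that are trained on a source domain and used in a target domain whose transitions differ. When only source data are available, a standard response is to optimize against the worst kernel in a set around the source kernel. This is the DRMDP formulation [1, 2, 3].

Liu and Xu [4] proposed a structured version. The source kernel is a mixture of $d$ known modes, and the adversary moves the mixture weights within a divergence ball of radius $\rho$. They stated $K^{-1/2}$ suboptimality bounds for three divergences, assuming partial coverage and a minimum transition probability $p_{\min}$. They gave no lower bounds, and asked whether statistical and computational efficiency can be achieved together. We study the following question:

<p align="center"><b><i>What is the best possible offline guarantee for linear mixture DRMDPs, and when can it be computed?</i></b></p>

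The answer depends on whether a supremum in the coverage condition stands outside an expectation (*weak* coverage) or inside it (*strong* coverage). Liu and Xu state the weak form and use the strong form. Put

$$
d_K=\begin{cases}d,& d\le\sqrt K,\\ \sqrt{K\log(ed/\sqrt K)},& d>\sqrt K,\end{cases}
\qquad \delta_0=\sqrt{Cd_K/K}.
$$

Our contributions are as follows.

- We prove the upper bounds in the table below. One coverage condition serves all three divergences, and no assumption on $p_{\min}$ or on dual variables is needed.
- We prove lower bounds that match up to absolute constants, with rates capped at the trivial value $H$. The term $H^2\delta_0$ is tight once $K\gtrsim d\log(dH)$. The other terms are tight once $K$ exceeds an explicit polynomial.
- We show that, under the coverage condition of [4], no polynomial-time algorithm has polynomial sample complexity unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We give a tractable algorithm under a modified condition.

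| Divergence, coverage | Stated in [4], up to logarithms | Minimax rate |
|---|---|---|
| TV, strong | $dH^2C/\sqrt K$ | $H^2\delta_0$ |
| TV, weak | $dH^2C/\sqrt K$ (false) | $H^2(\delta_0+\rho^{1/3}\delta_0^{2/3})$ |
| KL, either | $dH^2Ce^{H/\underline\lambda}/(\rho\sqrt K)$ (see Section 4.2) | $H^2\big(\delta_0+\rho/\log(1+\sqrt{\rho/\delta_0})\big)$ |
| $\chi^2$, either | $d(\sqrt\rho H^3+H^2)C/\sqrt K$ (false) | $H^2(\delta_0+\sqrt{\rho\delta_0})$ |

**Notations.** $\Delta$ is the probability simplex in $\mathbb R^d$, $\mathbf 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. The vector $[v]_\alpha$ has entries $\min\{v_i,\alpha\}$, and scalar functions act entrywise. We write $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\Lambda^\dagger$ is the pseudoinverse. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 2 Related works

Sharp sample complexities are known for tabular DRMDPs with TV and $\chi^2$ sets [5], and KL sets are studied in [6]. Offline $d$-rectangular linear DRMDPs are treated in [7, 8]. In those models the adversary perturbs distributions over next states. Here it perturbs latent weights, which the data reveal only indirectly. Li et al. [9] also use mixture uncertainty sets, but their set of weights is given and the modes are sampled. Non-robust linear mixture MDPs are studied online in [10] and with offline data in [11, 12]. To our knowledge, the bounds of [4] have not been improved and no lower bound is known in their setting.

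We use several existing ideas.

- As in [4], our first algorithm combines double pessimism [7] with transition-targeted regression [13].
- The quantity $d_K/K$ is the convex aggregation rate [14]. Least squares attains it by Maurey's argument [15, 16], which we adapt to one-hot observations.
- Applying coverage to one fixed error vector is familiar from [11, 17], and our second algorithm is a form of pessimistic value iteration [18].
- Rare events drive lower bounds for robust risks in [19].
- Our reduction is in the spirit of the hardness of unobserved MDPs [20] and non-rectangular DRMDPs [3].

## 3 Linear mixture distributionally robust Markov decision process

The state space $\mathcal S$ is countable, the action space $\mathcal A$ is finite, and the rewards $r_h(s,a)\in[0,1]$ are known.

**Assumption 3.1 (Linear mixture model).** There are known kernels $\phi=(\phi_1,\dots,\phi_d)$ and unknown weights $\theta^0_h\in\Delta$ such that $P_h^0(\cdot|s,a)=\langle\phi(\cdot|s,a),\theta_h^0\rangle$.

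Fix $\rho>0$ and let $D$ be the TV, KL or $\chi^2$ divergence. Define

$$
R_\theta(v)=\min\{\langle q,v\rangle: q\in\Delta,\ D(q\|\theta)\le\rho\},\qquad \phi^V(s,a)=\sum_{s'}\phi(s'|s,a)V(s').
$$

As in the dual formulas of [4], a TV perturbation may leave the support of $\theta$, while KL and $\chi^2$ perturbations may not. For $\theta=(\theta_h)\in\Delta^H$, the robust value of a Markov policy $\pi$ is given by $V^\pi_{H+1,\theta}=0$ and

$$
V^\pi_{h,\theta}(s)=\mathbb E_{a\sim\pi_h(s)}\Big[r_h(s,a)+R_{\theta_h}\big(\phi^{V^\pi_{h+1,\theta}}(s,a)\big)\Big].
$$

Let $\pi^\star$ be a deterministic optimal policy for $\theta^0$, with value $V^\star$.

**Offline dataset and learning goal.** The learner receives $K$ independent trajectories $(s_h^k,a_h^k,s_{h+1}^k)_{h\in[H]}$ of a behavior policy in $P^0$. It returns a Markov policy $\hat\pi$, whose loss is $\mathrm{SubOpt}(\hat\pi)=V_1^\star(s_1)-V^{\hat\pi}_{1,\theta^0}(s_1)$.

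Define $\Phi_h:\mathbb R^d\to\ell_2([K]\times\mathcal S)$ and $Y_h\in\ell_2([K]\times\mathcal S)$ by

$$
(\Phi_hx)(k,s)=\langle\phi(s|s_h^k,a_h^k),x\rangle,\qquad Y_h(k,s)=\mathbb 1\{s=s_{h+1}^k\}.
$$

The two covariance matrices we use are

$$
\Lambda_h=\Phi_h^\top\Phi_h\ \succeq\ \Lambda_h^0=\sum_{k}\phi(s_{h+1}^k|s_h^k,a_h^k)\phi(s_{h+1}^k|s_h^k,a_h^k)^\top .
$$

### 3.1 Comparison of coverage conditions

Let $V=(V_h)$ be a sequence of functions $\mathcal S\to[0,H]$ with $V_{H+1}=0$. Consider the trajectory from $s_1$ that follows $\pi^\star$ and moves with weights attaining $R_{\theta_h^0}(v_h)$, where $v_h=\phi^{V_{h+1}}(s_h,a_h)$. Write $\mathbb E^V$ for expectation over this trajectory.

**Definition 3.2.** The dataset *weakly covers* $V$ with constant $C$ if

$$
\sup_{\alpha\in[0,H]}\mathbb E^V\langle x,[v_h]_\alpha\rangle^2\le \frac{CH^2}{K}\|x\|^2_{\Lambda_h}\qquad\text{for all }h\in[H],\ x\in\mathbb R^d. \tag{1}
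$$

It *strongly covers* $V$ if (1) holds with the supremum inside the expectation.

**Remark 3.3.** The TV coverage assumption of [4] is weak coverage of $V^{\pi^\star}_\theta$ for all $\theta$ in a confidence region, with the smaller matrix $\Lambda_h^0$. Their proof chooses a level $\alpha_h^\star$ that depends on $(s_h,a_h)$ and then applies the assumption at that level. This step needs (1) for a state-dependent $\alpha$. Requiring it for every such function is exactly strong coverage.

## 4 Algorithms and theoretical guarantees

We fit the weights by least squares over the simplex and use one confidence region for all steps:

$$
\hat\theta_h\in\arg\min_{\theta\in\Delta}\|Y_h-\Phi_h\theta\|^2,\qquad
\widehat\Theta=\Big\{\theta\in\Delta^H:\sum_h\|\theta_h-\hat\theta_h\|^2_{\Lambda_h}\le 5Hd_K+2\log\tfrac1\zeta\Big\}. \tag{2}
$$

**Lemma 4.1.** For $\zeta\in(0,1)$, we have $\theta^0\in\widehat\Theta$ with probability at least $1-\zeta$.

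> **Algorithm 1 (Double pessimism over the simplex).**
> 1. Form $\widehat\Theta$ by (2).
> 2. Return $\hat\pi\in\arg\max_\pi\inf_{\theta\in\widehat\Theta}V^\pi_{1,\theta}(s_1)$.

**Assumption 4.2 (Robust partial coverage, weak or strong).** The dataset covers $V^{\pi^\star}_\theta$ with constant $C$ for every $\theta\in\widehat\Theta$.

**Remark 4.3.** One may intersect $\widehat\Theta$ with any other region that contains $\theta^0$ with probability $1-\zeta$, such as that of [4]. Our bounds then hold with probability $1-2\zeta$ and need coverage only on the intersection. With this choice, the weak form of Assumption 4.2 follows from their TV assumption.

Coverage is a property of the realized dataset. The next three theorems hold on the event of Lemma 4.1, for every $C$ for which the stated coverage holds. Set

$$
\delta=2\sqrt{\frac{C\,(5d_K+2H^{-1}\log(1/\zeta))}{K}},\qquad \theta_{\min}=\min_{h,i}\theta^0_{h,i}.
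$$

Note that $\delta\asymp\delta_0$ whenever $\log(1/\zeta)\le Hd_K$. Define

$$
\omega_{\rm TV}(\delta)=\rho^{1/3}\delta^{2/3},\qquad \omega_{\rm KL}(\delta)=\frac{\rho}{\log(1+\sqrt{\rho/\delta})},\qquad \omega_{\chi^2}(\delta)=\sqrt{\rho\delta}.
$$

### 4.1 TV-divergence

**Theorem 4.4 (TV-divergence).** Under strong coverage, Algorithm 1 satisfies
$$\mathrm{SubOpt}(\hat\pi)\le H^2\delta .$$
Under weak coverage, $\mathrm{SubOpt}(\hat\pi)\le H^2(\delta+2\omega_{\rm TV}(\delta))$.

The first bound improves that of [4] by a factor of at least $\sqrt d$ and removes the logarithms in $K$ and $p_{\min}$. It also has $\sqrt C$ in place of $C$, although their calculation already yields this. At constant confidence, accuracy $\epsilon$ requires

$$
K=O\Big(\min\Big\{\frac{CH^4d}{\epsilon^2},\ \frac{C^2H^8\log(ed)}{\epsilon^4}\Big\}\Big)
$$

trajectories, whereas the earlier bound is quadratic in $d$.

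### 4.2 KL-divergence

**Theorem 4.5 (KL-divergence).** Under weak coverage, $\mathrm{SubOpt}(\hat\pi)\le H^2(\delta+2\omega_{\rm KL}(\delta))$. Under strong coverage with $\theta_{\min}>0$, also $\mathrm{SubOpt}(\hat\pi)\le H^2\delta/\theta_{\min}$.

The KL theorem of [4] uses a separate coverage condition. It also assumes that the optimal dual variable is at least $\underline\lambda>0$ for every weight vector in $\Delta$. This cannot hold: at the $i$-th vertex the dual objective is $v_i-\lambda\rho$, which is maximized at $\lambda=0$. Theorem 4.5 has no such hypothesis and no exponential factor.

### 4.3 $\chi^2$-divergence

**Theorem 4.6 ($\chi^2$-divergence).** Under weak coverage, $\mathrm{SubOpt}(\hat\pi)\le H^2(\delta+2\omega_{\chi^2}(\delta))$. Under strong coverage with $\theta_{\min}>0$, also $\mathrm{SubOpt}(\hat\pi)\le H^2\delta/\theta_{\min}$.

Liu and Xu additionally assume coverage of the squared features $[v_h]_\alpha^2$, which we do not need. Their $K^{-1/2}$ rate comes from a step that bounds the square root of an estimation error by the error itself.

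### 4.4 Lower bounds

**Theorem 4.7.** There are absolute constants $c_0,c>0$ with the following property. Let $d\ge9$, $H\ge4$, $C\ge c_0$ and $K\ge c_0d\log(dH)$. For TV, let $\rho\le1/2$. In each case below, every learner has a finite instance on which, with probability at least $1/8$, both the stated coverage and the stated bound hold. The coverage holds for all $\theta\in\Delta^H$ and with $\Lambda_h^0$ in place of $\Lambda_h$.

- **(a)** For each divergence: strong coverage, and $\mathrm{SubOpt}\ge c\min\{H,H^2\delta_0\}$.
- **(b)** For KL and $\chi^2$, if $K\ge Cd^3$: strong coverage, and $\mathrm{SubOpt}\ge c\min\{H,H^2\omega_D(\delta_0)\}$.
- **(c)** For TV, if $K\ge Cd^3H^3/\rho^2$: weak coverage, and $\mathrm{SubOpt}\ge cH^2\omega_{\rm TV}(\delta_0)$.

Since strong coverage implies weak coverage, Theorems 4.4–4.7 give the table in Section 1.

**Corollary 4.8.** The TV and $\chi^2$ theorems of [4] are false as stated. No algorithm achieves their bounds under their assumptions.

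## 5 Practical algorithms

Algorithm 1 needs a planning oracle, as does the algorithm analyzed in [4]. Under Assumption 4.2, this difficulty cannot be avoided by changing the algorithm.

**Theorem 5.1.** Fix a divergence, $\rho\in(0,1/2)$ and an integer $a\ge1$. Suppose a randomized polynomial-time learner has the following guarantee on explicitly given finite instances with $d=2$. With probability at least $0.9$, if strong coverage holds with $C=48$ for all $\theta\in\Delta^H$ and with $\Lambda_h^0$, then $\mathrm{SubOpt}\le aH^aK^{-1/a}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

The obstacle disappears if the dataset covers the values computed by value iteration. For a subspace $E\subseteq\mathbb R^d$, let $\Pi_{h,E}$ be the orthogonal projection onto $\Phi_h\Lambda_h^\dagger E$. Given a family $\mathcal E(v)$ of subspaces, set

$$
\Theta_h(v)=\{\theta\in\Delta:\ \|\Pi_{h,E}(Y_h-\Phi_h\theta)\|\le\beta\ \text{ for all }E\in\mathcal E(v)\}.
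$$

We use one of two choices.

- **Option I**, for trajectory data. Take $\mathcal E(v)=\{\mathbb R^d\}$ and $\beta^2=d+2\log(H/\zeta)$.
- **Option II**, for data consisting of $H$ independent batches of $K$ independent transitions, one batch per step. Let $t_1\le\dots\le t_d$ be the entries of $v$ and $t_0=0$. Take $\mathcal E(v)=\{\mathrm{span}([v]_{t_{i-1}},[v]_{t_i}):i\in[d]\}$ and $\beta^2=2+2\log(dH|\mathcal S||\mathcal A|/\zeta)$.

> **Algorithm 2 (Pessimistic robust value iteration).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:
> 1. For each $(s,a)$, let $v=\phi^{\widehat V_{h+1}}(s,a)$ and $\widehat Q_h(s,a)=r_h(s,a)+\min_{\theta\in\Theta_h(v)}R_\theta(v)$. An empty minimum counts as $0$.
> 2. Let $\hat\pi_h$ be greedy for $\widehat Q_h$, and let $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

Since $D$ is jointly convex, each minimum is a convex program in the $2d$ variables $(q,\theta)$. We treat these $H|\mathcal S||\mathcal A|$ programs as solved exactly.

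**Theorem 5.2.** Let $\mathcal S$ be finite. With probability at least $1-\zeta$, Algorithm 2 satisfies the bounds of Theorems 4.4–4.6 with $\delta=2\beta\sqrt{Cd/K}$, where coverage is required only for the sequence $\widehat V$.

For TV with strong coverage, Option I attains the rate stated in [4] without a planning oracle. For $d\le\sqrt K$, Option II attains the $\delta$ of Algorithm 1 up to a factor $O(\sqrt{\log(dH|\mathcal S||\mathcal A|/\zeta)})$.

## 6 Discussion and conclusion

We have determined the offline minimax rates of linear mixture DRMDPs under partial coverage. Three questions remain open.

First, the terms $\omega_D$ are proved tight only for the sample sizes in Theorem 4.7(b) and (c). Second, we do not claim that the factor $1/\theta_{\min}$ is optimal. Third, Algorithm 2 loses a factor $\sqrt d$ in $\delta$ on trajectory data, and neither option attains the nearly dimension-free rate for $d>\sqrt K$.

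## A Suboptimality analysis

### A.1 Proof of Lemma 4.1

Let $\mathcal F_h$ be generated by all states and actions up to step $h$. Condition on $\mathcal F_h$ and drop the index $h$. Put $\xi=Y-\Phi\theta^0$, $\hat u=\Phi(\hat\theta-\theta^0)$ and $Z=\|\hat u\|^2$.

For fixed $u$, the quantity $\langle\xi,u\rangle$ is the sum over $k$ of the independent centered variables $u(k,s_{h+1}^k)-\mathbb Eu(k,s_{h+1}^k)$. The $k$-th one has range at most $\sqrt2\|u(k,\cdot)\|$. Hoeffding's lemma gives

$$
\mathbb Ee^{\langle\xi,u\rangle}\le e^{\|u\|^2/4}. \tag{3}
$$

Let $\Pi$ project onto a fixed subspace of dimension at most $m$. Averaging (3) over a standard Gaussian $u$ in that subspace, as in [21], gives

$$
\mathbb Ee^{\|\Pi\xi\|^2/2}\le2^{m/2}. \tag{4}
$$

Since $\Phi\hat\theta$ is the projection of $Y$ onto the convex set $\Phi\Delta$, we have $Z\le\langle\xi,\hat u\rangle$. We claim that $\mathbb Ee^{Z/2}\le e^{5d_K/2}$.

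If $d\le\sqrt K$, take $\Pi$ onto the range of $\Phi$. Then $Z\le\|\Pi\xi\|^2$, and (4) proves the claim.

Otherwise let $L=\log(ed/\sqrt K)>1$. If $L>K$, then $Z\le2K\le2d_K$. If $L\le K$, let $m=\lceil\sqrt{K/L}\rceil\le2\sqrt{K/L}$. Let $\tilde\theta$ be the average of $m$ independent vertices of $\Delta$ drawn from $\hat\theta$. Each column of $\Phi$ has squared norm at most $K$. So $\Phi(\tilde\theta-\theta^0)$ has mean $\hat u$ and second moment at most $Z+K/m$. Hence

$$
Z\le2\langle\xi,\hat u\rangle-\|\hat u\|^2\le \frac Km+\max_{u}\{2\langle\xi,u\rangle-\|u\|^2\},
$$

where $u$ ranges over the vectors $\Phi(\theta-\theta^0)$ with $\theta\in\Delta\cap m^{-1}\mathbb Z^d$. Their number is at most

$$
\binom{d+m-1}{m}\le\big(e(1+d/m)\big)^m\le(2e^L\sqrt L)^m\le e^{2mL}.
$$

By (3), $\log\mathbb Ee^Z\le K/m+2mL\le5\sqrt{KL}$. Jensen's inequality gives the claim.

Finally, $Z_h$ is $\mathcal F_{h+1}$-measurable, so $\mathbb E\exp(\sum_hZ_h/2)\le e^{5Hd_K/2}$. Markov's inequality finishes the proof. ∎

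### A.2 A one-step bound

Weak coverage controls the error only on average over the truncation level. We therefore smooth the dual solution, at a price proportional to $\rho$.

**Lemma A.1.** Let $v\in[0,1]^d$ and $\theta^0,\theta\in\Delta$. Put $g(\alpha)=\langle\theta^0-\theta,[v]_\alpha\rangle$, with norms of $g$ taken on $[0,1]$. For every $w>0$,

$$
R_{\theta^0}(v)-R_\theta(v)\le\rho w+|g(1)|+M_D(w)\|g\|_2,
$$

where $M_{\rm TV}(w)=w^{-1/2}$, $M_{\rm KL}(w)=e^{1/w}/w$ and $M_{\chi^2}(w)=1/w$. The left side is also at most $\|g\|_\infty$ for TV, and at most $\|g\|_\infty/\min_i\theta^0_i$ for KL and $\chi^2$.

*Proof.* **I. TV-divergence.** Let $\alpha_0$ be optimal for $\theta^0$ in Lemma D.1. Since $\langle\theta^0,[v]_\alpha\rangle$ is nondecreasing in $\alpha$,

$$
R_{\theta^0}(v)-R_\theta(v)\le g(\alpha)+\rho(\alpha-\alpha_0)\qquad\text{for all }\alpha\ge\alpha_0.
$$

Note that $g(\alpha)=g(1)$ for $\alpha\ge1$. Taking $\alpha=\alpha_0$ gives the second claim. Averaging over $[\alpha_0,\alpha_0+w]$ and applying Cauchy–Schwarz gives the first.

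**II. KL- and $\chi^2$-divergences.** Write $D(q\|\theta)=\sum_i\theta_if(q_i/\theta_i)$, with $f(y)=y\log y-y+1$ or $f(y)=(y-1)^2$. Lagrange duality, with Slater point $q=\theta$, gives

$$
R_\theta(v)=\sup_{\lambda>0}\{L_\theta(\lambda)-\lambda\rho\},\qquad L_\theta(\lambda)=\min_{q\in\Delta}\{\langle q,v\rangle+\lambda D(q\|\theta)\}.
$$

Since $L_{\theta^0}$ is nondecreasing, replacing $\lambda$ by $\lambda+w$ costs at most $\rho w$. Thus, for every $w\ge0$,

$$
R_{\theta^0}(v)-R_\theta(v)\le\rho w+\sup_{\lambda>w}\{L_{\theta^0}(\lambda)-L_\theta(\lambda)\}. \tag{5}
$$

Fix $\lambda>w$ and let $\psi(t)=\tau+\min_{y\ge0}\{y(t-\tau)+\lambda f(y)\}$. The minimizing $y$ is $\psi'(t)$. It equals $e^{(\tau-t)/\lambda}$ for KL and $(1+(\tau-t)/(2\lambda))_+$ for $\chi^2$. By continuity we can choose $\tau\in[0,1]$ so that $\langle\theta^0,\psi'(v)\rangle=1$.

Taking $y=q_i/\theta_i$ shows that $L_\theta(\lambda)\ge\langle\theta,\psi(v)\rangle$. At $\theta^0$ equality holds, with $q_i=\theta_i^0\psi'(v_i)$. On $[0,1]$ we also have

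$$
\psi(t)=\psi(0)+\psi'(1)t-\int_0^1\psi''(\alpha)\min\{t,\alpha\}\,d\alpha .
$$

Therefore

$$
L_{\theta^0}(\lambda)-L_\theta(\lambda)\le\psi'(1)g(1)-\int_0^1\psi''g. \tag{6}
$$

For $w>0$ we have $0\le\psi'(1)\le1$ and $|\psi''|\le M_D(w)$ almost everywhere on $[0,1]$. This proves the first claim.

For the second, take $w=0$ in (5). We have $\psi''\le0$, and $g$ vanishes below $v_{\min}=\min_iv_i$. So (6) is at most $\psi'(v_{\min})\|g\|_\infty$. The choice of $\tau$ gives $\psi'(v_{\min})\le1/\min_i\theta_i^0$. ∎

### A.3 Proof of Theorems 4.4–4.6

**Lemma A.2.** Let $V$ be as in Section 3.1. Suppose that for all $h,s$ there is $\theta_h(s)\in\Delta$ with

$$
V_h(s)\ge r_h(s,a)+R_{\theta_h(s)}(\phi^{V_{h+1}}(s,a)),\qquad a=\pi_h^\star(s).
$$

Let $g_h(\alpha)=\langle\theta_h^0-\theta_h(s_h),[v_h/H]_\alpha\rangle$. If $\sup_\alpha\mathbb E^Vg_h(\alpha)^2\le\varepsilon_h^2$ with $\varepsilon_h\geq0$ and $\sum_h\varepsilon_h\le H\delta$, then

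$$
V_1^\star(s_1)-V_1(s_1)\le H^2(\delta+2\omega_D(\delta)).
$$

If the hypothesis holds with the supremum inside the expectation, the left side is at most $H^2\delta$ for TV and at most $H^2\delta/\theta_{\min}$ for KL and $\chi^2$.

*Proof.* Let $q$ attain $R_{\theta_h^0}(v_h)$. It is also feasible in the minimum that defines $V_h^\star$, so

$$
(V_h^\star-V_h)(s_h)\le\big\langle q,\phi^{V^\star_{h+1}-V_{h+1}}(s_h,a_h)\big\rangle+R_{\theta_h^0}(v_h)-R_{\theta_h(s_h)}(v_h).
$$

Unrolling this and using the homogeneity of $R$,

$$
V_1^\star(s_1)-V_1(s_1)\le H\sum_h\mathbb E^V\big[R_{\theta_h^0}(v_h/H)-R_{\theta_h(s_h)}(v_h/H)\big].
$$

The last two claims now follow from Lemma A.1.

For the first, Fubini's theorem and Jensen's inequality bound both $\mathbb E^V|g_h(1)|$ and $\mathbb E^V\|g_h\|_2$ by $\varepsilon_h$. Lemma A.1 then gives the bound $H^2(\delta+\rho w+\delta M_D(w))$. Take

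- $w=(\delta/\rho)^{2/3}$ for TV,
- $w=\sqrt{\delta/\rho}$ for $\chi^2$,
- $w=1/\log(1+y)$ with $y=\sqrt{\rho/\delta}$ for KL.

In each case $\delta M_D(w)\le\rho w=\omega_D(\delta)$. For KL, this is the inequality $\log(1+y)\le y/\sqrt{1+y}$. ∎

Now suppose $\theta^0\in\widehat\Theta$. The definition of $\hat\pi$ gives

$$
\mathrm{SubOpt}(\hat\pi)\le\sup_{\theta\in\widehat\Theta}\{V_1^\star(s_1)-V^{\pi^\star}_{1,\theta}(s_1)\}.
$$

Fix $\theta\in\widehat\Theta$ and apply Lemma A.2 to $V=V_\theta^{\pi^\star}$. The vector $x_h=\theta_h^0-\theta_h$ does not depend on the state, so (1) allows $\varepsilon_h=\sqrt{C/K}\,\|x_h\|_{\Lambda_h}$. The triangle inequality and (2) give $\sum_h\|x_h\|_{\Lambda_h}^2\le4(5Hd_K+2\log(1/\zeta))$. By Cauchy–Schwarz, $\sum_h\varepsilon_h\le H\delta$. All three theorems follow. ∎

## B Proofs in Section 4.4

### B.1 A common construction

Each instance has parameters $n\ge1$, $N\ge4$ and $\mu$ satisfying

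$$
2nN<d,\qquad \sqrt{(\log N)/K}\le\mu\le1/n. \tag{7}
$$

**Weights.** Label $2nN$ of the modes by $(j,\ell,\pm)$, with $j\in[n]$ and $\ell\in[N]$. For $\sigma\in[N]^n$, let $\theta^\sigma$ put mass $\mu/2$ on each mode $(j,\sigma_j,\pm)$ and the rest on one fixed unlabeled mode.

Let $J$ be the orthogonal projection onto the vectors that are odd in the sign $\pm$ and vanish on unlabeled modes. Then $J\theta^\sigma=0$.

Let $T=\lfloor H/2\rfloor$. We take $\theta_h^0=\theta^{\sigma_h}$ for $2\le h\le T+1$, with unknown $\sigma_h$. The other steps have fixed weights.

**Data.** Take a Hadamard matrix of order in $[d,2d)$ and keep $d$ of its columns. Let $\eta=\sqrt{(\log N)/K}/(2\mu)\le1/2$. The list $\mathcal Z$ consists of $\eta y$ and $Jy/2$ for each row $y$. Averaging over the list gives $\mathbb E_zzz^\top=\eta^2I/2+J/8$.

The behavior policy plays uniformly random probes from $\mathcal Z$, as defined in Lemma D.2. By that lemma, outside an event of probability $8dHe^{-K/(128d)}\le1/56$,

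$$
\Lambda_h^0\succeq\frac K{128}(\mathbf 1\mathbf 1^\top+\eta^2I+J)\qquad\text{for all }h. \tag{8}
$$

Take $c_0\ge6144$. On the event (8), coverage follows from

$$
\mathbb E^V\langle x,[v_h]_\alpha\rangle^2\le2H^2\big(\langle x,\mathbf 1\rangle^2+A\|x\|^2+2\|Jx\|^2\big)\quad\text{with}\quad A\le\frac{C\log N}{1024K\mu^2}. \tag{9}
$$

For strong coverage we need (9) with the supremum over $\alpha$ inside.

**Decisions.** Each instance also specifies a finite set $\mathcal B\subset[1/2,1]$, a partition of $[n]$ into equal groups $G$, and failure vectors $u_{G,a}\in[0,1]^d$ for $a\in[N]^n$.

At $s_1$, the action *enter* draws a level $b$ uniformly from $\mathcal B$. At each step $2\le h\le T+1$, a surviving agent is in state $(h,b,G)$, where $G$ is freshly drawn and uniform. Under action $a$, mode $i$ sends it to an absorbing sink with probability $u_{G,a}(i)$. A survivor earns $b$ at each of the last $H'=H-T-1\ge H/4$ steps. All other rewards are zero. Actions not defined at a state duplicate one that is.

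Apart from these decisions and the probes, all modes agree. Where they agree, $[v_h]_\alpha$ is a multiple of $\mathbf 1$ and is accounted for by the first term of (9).

Let $F(\theta,u)=\max\{\langle q,u\rangle:q\in\Delta,\ D(q\|\theta)\le\rho\}$. Let $e_G(a,\sigma)$ be the fraction of $j\in G$ with $a_j\ne\sigma_j$.

**Lemma B.1.** Suppose there are $F_0\le1/H$ and $\gamma\in(0,1]$ such that, for all $G,a,\sigma$,

$$
F(\theta^\sigma,u_{G,\sigma})=F_0,\qquad F(\theta^\sigma,u_{G,a})\ge F_0+\gamma\,e_G(a,\sigma).
$$

Then for every learner there is a choice of $(\sigma_h)$ for which, with probability at least $1/8$, (8) holds and $\mathrm{SubOpt}\ge\frac H{256}\min\{1,\gamma T\}$.

*Proof.* By homogeneity of $R$,

$$
V^\pi_{1,\theta}(s_1)=\pi_1(\text{enter}\,|\,s_1)\,H'\,\mathbb E_b\Big[b\prod_{h=2}^{T+1}\big(1-\mathbb E_{G,\,a\sim\pi_h(h,b,G)}F(\theta_h,u_{G,a})\big)\Big].
$$

So it is optimal to enter and then play $\sigma_h$ at step $h$.

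Let $e_h(b)$ be the mean of $e_G(a,\sigma_h)$ over $G$ and $a\sim\hat\pi_h(h,b,G)$. Let $\bar e$ be its average over $h$ and $b$. We have $1-F_0-\gamma e\le(1-F_0)\exp(-\gamma e)$ for $e\in[0,1]$, and $(1-F_0)^T\ge1/2$. Together with concavity, these give

$$
\mathrm{SubOpt}\ge\frac H{16}\,\mathbb E_b\Big[1-\exp\Big(-\gamma\sum_he_h(b)\Big)\Big]\ge\frac H{32}\min\{1,\gamma T\}\,\bar e .
$$

Draw all labels $\sigma_{h,j}$ independently and uniformly. Changing one label changes one weight vector by some $x$ with $\|x\|^2=\mu^2$ and $Jx=0$. Probe outcomes have probabilities in $[1/4,3/4]$. So the KL divergence between the two laws of the dataset is at most

$$
\tfrac43K\,\mathbb E_z\langle z,x\rangle^2=\tfrac23K\eta^2\mu^2\le\tfrac14\log N .
$$

Condition on all other labels. By Fano's inequality, any estimator of $\sigma_{h,j}$ errs with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac14$.

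Apply this to the estimator that draws $b$, takes the group $G\ni j$, samples $a$ from $\hat\pi_h(h,b,G)$ and reports $a_j$. It follows that $\mathbb E\bar e\ge1/4$, and hence $\Pr(\bar e\ge1/8)\ge1/7$. The same bound holds for some fixed labels. Subtracting $1/56$ for the failure of (8) leaves $1/8$. ∎

### B.2 Proof of Theorem 4.7

Let $\kappa(p)=\max\{q:D(\mathrm{Ber}(q)\|\mathrm{Ber}(p))\le\rho\}$. For a nonempty proper set $E$ of modes, $F(\theta,\mathbf 1_E)=\kappa(\theta(E))$. The upper bound is data processing, and rescaling the weights within $E$ and its complement attains it. For TV, mass given to a null set may be placed on any of its modes.

The function $\kappa$ is concave, with $\kappa(1)=1$. Also $\kappa(0)=\rho\le1/2$ for TV, and $\kappa(0)=0$ for KL and $\chi^2$. Hence $\kappa(p)-\kappa(0)\ge p/2$.

**Part (a).** Choose the parameters as follows.

- If $d\le\sqrt K$, let $N=4$ and $n=\lfloor(d-1)/8\rfloor\ge d/16$.
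- Otherwise, let $N=\lceil4d/\sqrt K\rceil\le5d/\sqrt K$ and $n=\lfloor\sqrt{K/\log N}/11\rfloor$. Our assumption on $K$ gives $n\ge1$.

In both cases (7) holds with $\mu=1/n$, and $n\log N\ge d_K/22$.

Use a single group and $\mathcal B=\{1\}$. Let $\iota_a$ be the indicator of the $2n$ modes $(j,a_j,\pm)$, and set

$$
u_{G,a}=w(\mathbf 1-\iota_a),\qquad w=\min\Big\{\frac1H,\sqrt{\frac{Cn\log N}{2048K}}\Big\}.
$$

Then $F(\theta^\sigma,u_{G,a})=w\kappa(e_G(a,\sigma))$, so Lemma B.1 applies with $F_0=w\kappa(0)$ and $\gamma=w/2$. This gives the claimed bound.

At a decision state, $[v_h]_\alpha=H(c_1\mathbf 1+c_2\iota_{\sigma_h})$ with $|c_1|\le1$ and $|c_2|\le w$, for every $\alpha$. So the strong form of (9) holds with $A=2nw^2$.

**Part (b).** Here $d_K=d$. Take

$$
N=4,\qquad n=\lfloor(d-1)/8\rfloor,\qquad \mu=\sqrt{\frac{Cn\log4}{6144K}}\asymp\delta_0 .
$$

The assumptions on $C$ and $K$ give (7) and $\mu\le1/2$. Use singleton groups and $\mathcal B=\{1\}$. Let $u_{\{j\},a}$ be the indicator of the six modes $(j,\ell,\pm)$ with $\ell\ne a_j$. Lemma B.1 applies with $F_0=0$ and $\gamma=\kappa(\mu)$.

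We claim that $\kappa(\mu)\ge q:=\min\{1,\omega_D(\mu)/2\}$. We may assume $q\ge\mu$. For $\chi^2$, the divergence is at most $2q^2/\mu\le\rho$. For KL, let $y=\sqrt{\rho/\mu}$. Then $q/\mu\le y^2/(2\log(1+y))\le(1+y)^2$, so the divergence is at most $q\log(q/\mu)\le\rho$.

The stated bound follows because $\omega_D(t\delta_0)\ge t\,\omega_D(\delta_0)$ for $0<t\le1$.

In group $\{j\}$ we have $[v_h]_\alpha=H(c_1\mathbf 1+c_2u_{\{j\},\sigma_h})$ with $|c_1|,|c_2|\le1$. Each group is visited with probability at most $1/n$, and the supports of these failure vectors are disjoint. So the strong form of (9) holds with $A=6/n$. The same argument covers $[v_h]^2_\alpha$, with $H^4$ in place of $H^2$.

**Part (c).** Again $d_K=d$. Take $N$ and $n$ as in (b), a single group, and $\mu=\rho/n$. Set

$$
w=\Big(\frac{Cn\log4}{3072K\rho^2}\Big)^{1/3},\qquad \mathcal B=\{(1-w)^i: i\in\mathbb Z,\ 0\le i<1/(2w)\}\subset[1/2,1].
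$$

The assumption on $K$ gives (7) and $w\le d^{-2/3}/H$. In particular $nw^2\le1$.

Let $o_a$ equal $\pm1$ on the modes $(j,\ell,\pm)$ with $\ell\ne a_j$, and $0$ elsewhere. Then $Jo_a=o_a$ and $\|o_a\|^2=6n$. Set $u_{G,a}=\frac w2(\mathbf 1+o_a)$.

Under $\theta^\sigma$, the vector $o_a$ takes each of the values $\pm1$ with probability $p/2$, where $p=\rho\,e_G(a,\sigma)$. The worst TV perturbation moves mass $p/2$ from the value $-1$ to $1$, and mass $\rho-p/2$ from $0$ to $1$. Thus

$$
F(\theta^\sigma,u_{G,a})=\tfrac w2(1+\rho+p/2).
$$

Lemma B.1 applies with $F_0=w(1+\rho)/2\le1/H$ and $\gamma=\rho w/4\asymp\omega_{\rm TV}(\delta_0)$. Since $\gamma T\le1$, this gives the claimed bound.

It remains to check weak coverage of $V=V_\theta^{\pi^\star}$ for arbitrary $\theta\in\Delta^H$. By homogeneity, at a decision state $v_h=bm_h(\mathbf 1-u_{G,\sigma_h})$, where $m_h\in[0,H]$ does not depend on $b$. Fix $\alpha$. There are three cases.

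- If $\alpha\le bm_h(1-w)$, then $[v_h]_\alpha=\alpha\mathbf 1$.
- If $\alpha\ge bm_h$, then $[v_h]_\alpha=H(c_1\mathbf 1+c_2o_{\sigma_h})$ with $|c_1|\le1$ and $|c_2|\le w/2$. Here $\langle x,c_2o_{\sigma_h}\rangle^2\le\frac32nw^2\|Jx\|^2\le2\|Jx\|^2$.
- Otherwise, $[v_h]_\alpha=H(c_1\mathbf 1+y)$ with $|c_1|\le1$ and $\|y\|^2\le\frac32nw^2$.

The open intervals $(bm_h(1-w),bm_h)$ are disjoint for distinct $b\in\mathcal B$. So the third case has probability at most $1/|\mathcal B|\le2w$. Hence (9) holds with $A=3nw^3$. ∎

### B.3 Proof of Corollary 4.8

Fix $d=9$, $H=4$, $C=c_0$ and $\rho=1/2$, and let $K\to\infty$. The event (8) has probability tending to one. On it, the instances of (c) satisfy the TV coverage assumption of [4], and those of (b) satisfy both its TV and $\chi^2$ coverage assumptions.

All positive nominal transition probabilities are $\Omega(K^{-1/2})$. The supports of the transitions in the dataset do not depend on the labels, so knowing them does not help the learner.

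With $\zeta=1/10$, the theorems of [4] would give suboptimality $O(K^{-1/2}\log K)$ except with probability $1/10$. Theorem 4.7 gives $\Omega(K^{-1/3})$ for TV and $\Omega(K^{-1/4})$ for $\chi^2$, with probability at least $1/8$. ∎

## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Take a formula as in Lemma D.3, with $n$ variables and $m=5n/3$ clauses, where $n$ is large. Set

$$
H=n+2,\quad K=(10aH^a)^a,\quad \eta=\frac1{10KH},\quad p=\frac12-\sqrt{\frac\rho2},\quad \epsilon_1=\frac{\epsilon_0p^3}2 .
$$

Then $aH^aK^{-1/a}=0.1$. Let $k=\lceil\epsilon_1^{-1}\log\eta^{-2}\rceil=O(\log n)$.

Sample a list of $(m+3)\eta^{-4}$ independent uniform $k$-tuples of clauses. By Hoeffding's inequality and a union bound over the $2^m$ sets of clauses, the following holds with probability at least $0.99$: every set of at least $\epsilon_1m$ clauses is missed by at most a $2\eta^2$ fraction of the list. Assume this.

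**The instance.** At $s_1$ there are three actions.

- The probe $z=(\eta,-\eta)$ of Lemma D.2. The behavior policy always plays it.
- *Stop*, which earns $1/2$ and leads to a zero-reward sink.
- *Test*, which draws a tuple from the list. At step $i+1$, mode 1 sets variable $i$ to true and mode 2 sets it to false. The state records the step, the tuple, and which of its clauses are satisfied so far. The test *accepts* if all $k$ clauses end up satisfied. The reward at step $H$ is $0$ on acceptance and $1$ otherwise.

All other rewards are zero. The instance has polynomial size.

**Satisfiable formulas.** Let the weights $\theta^0$ be the vertices that encode a satisfying assignment. Then *test* has robust value $0$, so *stop* is optimal. Along it $v_h=0$, so coverage holds. A $0.1$-optimal policy tests with probability at most $0.2$.

**Far from satisfiable formulas.** We first bound the acceptance probability. Fix an assignment $y$. Consider any state-dependent weights that put mass at least $p$ on the mode encoding $y_i$ at step $i+1$. We can realize them by forcing that mode with an independent coin of bias $p$, and otherwise drawing from the residual weights.

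Let $W$ be the set of clauses violated by $y$ whose variables are all forced. Then $\mathbb E|W|\ge2\epsilon_1m$, and each coin changes $|W|$ by at most $5$. McDiarmid's inequality gives $\Pr(|W|<\epsilon_1m)\le e^{-\Omega(n)}\le\eta^2$. The tuple is independent of $W$, and acceptance requires it to miss $W$. So

$$
\Pr(\text{accept})\le3\eta^2. \tag{10}
$$

For all three divergences, $D(q\|\theta_h)\le\rho$ implies $D_{\rm TV}(q\|\theta_h)\le\sqrt{\rho/2}$. This follows from $\rho<1/2$, Pinsker's inequality and $D_{\rm KL}\le D_{\chi^2}$. Such a $q$ puts mass at least $p$ on the heavier mode of $\theta_h$.

Take $\theta_h^0=(1/2,1/2)$. By (10), *test* has robust value at least $1-3\eta^2$. So it is optimal, and a $0.1$-optimal policy tests with probability above $1/2$.

To check coverage, let $V=V_\theta^{\pi^\star}$ and $2\le h\le n+1$. The number $\mathbb E^V[1-v_{h,i}]$ is the acceptance probability of a process that uses perturbations of $\theta^0$ before step $h$, mode $i$ at step $h$, and perturbations of $\theta$ afterwards. So (10) applies to it, and $\mathbb E^V(v_{h,1}-v_{h,2})^2\le6\eta^2$. At the other steps $v_{h,1}=v_{h,2}$. On the event of Lemma D.2, which has probability $1-o(1)$,

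$$
\mathbb E^V\sup_\alpha\langle x,[v_h]_\alpha\rangle^2\le2\langle x,\mathbf 1\rangle^2+3\langle x,z\rangle^2\le\frac{48}K\|x\|^2_{\Lambda_h^0}.
$$

**The decision procedure.** Generate the probe outcomes by fair coins and run the learner. Declare the formula satisfiable if the returned policy tests with probability at most $1/2$.

For formulas far from satisfiable, the simulated data have exactly the right law. For satisfiable formulas, the true law is within KL divergence $KH\eta^2\le0.01$ of the simulated one, hence within TV distance $0.1$. The answer is correct with probability at least $0.9-0.1-0.01-o(1)>2/3$. ∎

### C.2 Proof of Theorem 5.2

Under Option I, apply (4) with $m=d$ at each step. Under Option II, $\widehat V_{h+1}$ is independent of batch $h$, so (4) applies with $m=2$ to each subspace used. By a union bound, with probability at least $1-\zeta$, every set $\Theta_h(v)$ formed by the algorithm contains $\theta_h^0$.

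On this event, backward induction gives $\widehat V_h\le V^{\hat\pi}_{h,\theta^0}$. Hence $\mathrm{SubOpt}(\hat\pi)\le V_1^\star(s_1)-\widehat V_1(s_1)$. We apply Lemma A.2 to $\widehat V$, where $\theta_h(s)$ is the minimizer found at $(s,\pi_h^\star(s))$.

Taking $x\in\ker\Lambda_h$ in (1) shows that, almost surely, each $y=[v_h]_\alpha$ lies in the range of $\Lambda_h$. It also lies in some $E\in\mathcal E(v_h)$, because $[v]_\alpha$ is affine in $\alpha$ on each $[t_{i-1},t_i]$ and constant beyond $t_d$. With $x=\theta_h^0-\theta_h(s_h)$ we have $\|\Pi_{h,E}\Phi_hx\|\le2\beta$, so

$$
|\langle x,y\rangle|=|\langle\Pi_{h,E}\Phi_hx,\ \Phi_h\Lambda_h^\dagger y\rangle|\le2\beta\|y\|_{\Lambda_h^\dagger}.
$$

By (1),

$$
\mathbb E^{\widehat V}\|y\|^2_{\Lambda_h^\dagger}=\mathrm{Tr}\big(\Lambda_h^\dagger\,\mathbb E^{\widehat V}yy^\top\big)\le dCH^2/K .
$$

Under strong coverage this also holds when $\alpha$ depends on the state. Lemma A.2 therefore applies with $\varepsilon_h=2\beta\sqrt{Cd/K}$. ∎

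## D Auxiliary lemmas

**Lemma D.1 (TV duality [5]).** For $\theta\in\Delta$ and $v\in[0,\infty)^d$, with $v_{\min}=\min_iv_i$,

$$
R_\theta(v)=\max_{\alpha\ge v_{\min}}\{\langle\theta,[v]_\alpha\rangle-\rho(\alpha-v_{\min})\}.
$$

The maximum is attained at some $\alpha\le\max_iv_i$.

**Lemma D.2 (Probes).** Let $\mathcal Z$ be a finite list in $[-1/2,1/2]^d$, and add two states $s^+,s^-$. From $s_1$ or $s^\pm$, the *probe* $z\in\mathcal Z$ earns nothing and moves according to $\phi(s^\pm|\cdot,z)=(\mathbf 1\pm z)/2$. Suppose the behavior policy always plays a uniformly random probe. Then, with probability at least $1-2|\mathcal Z|He^{-K/(32|\mathcal Z|)}$,

$$
\Lambda_h^0\succeq\frac K{16}(\mathbf 1\mathbf 1^\top+\mathbb E_zzz^\top)\qquad\text{for all }h.
$$

*Proof.* At each step, each pair of a probe and an outcome has probability at least $1/(4|\mathcal Z|)$. By the Chernoff bound, it occurs at least $K/(8|\mathcal Z|)$ times, except with probability $e^{-K/(32|\mathcal Z|)}$. One occurrence of each outcome of $z$ contributes $(\mathbf 1\mathbf 1^\top+zz^\top)/2$ in total. A union bound finishes the proof. ∎

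**Lemma D.3 (Gap 3SAT-5 [22]).** There is $\epsilon_0>0$ such that the following problem is NP-hard. Given a 3CNF formula with three variables per clause and each variable in exactly five clauses, distinguish the case where it is satisfiable from the case where every assignment violates at least an $\epsilon_0$ fraction of the clauses.
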